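# Learning Labels from Weak Supervision without Learning the Dependency Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for weak supervision infer labels from sources whose errors are dependent, and the usual first step is to learn which sources depend on which. We ask whether this step is needed in the model of Bach et al. (2017), where sources can abstain and correlation factors record only whether sources agree. We show that the source accuracies are identifiable under every dependency of this kind, of any order, density and finite strength. The posterior uncertainty of the labels can be learned in polynomial time with no restriction on these dependencies. When each source's total dependency weight is bounded, the accuracies can be learned in time polynomial in the problem size and the inverse Bayes error, and a power of the inverse Bayes error is necessary. We also determine, within a factor of two, how much information an unlabeled point carries relative to a true label.

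## 1 Introduction

Data programming builds training sets from heuristics that vote on a label or abstain (Ratner et al., 2016). A generative model estimates how accurate each heuristic is and weights the votes accordingly. Dependencies complicate this, because two sources may agree either from being right or from sharing a mistake. Bach et al. (2017) therefore proposed learning the dependency graph from unlabeled data before fitting the accuracies. Later guarantees also go through a graph, which must be known or sparse (see Section 6).

The correlation weights, however, do not appear in the posterior over the label. They are estimated only so that the accuracies come out right. We therefore ask: *can the labels be learned without learning the structure, and without assuming that it is simple?*

The answer depends on two features of the model of Bach et al. A source has three possible outputs, and a correlation factor tests only whether two outputs are equal. Each data point thus splits the sources into three groups, and the correlation factors see the split but not which group abstained. Given the split, the identity of the abstaining group has a distribution that involves only the accuracies. This remains true when the pairwise factors are replaced by an arbitrary function of the split, which has exponentially many parameters.

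We show that this one conditional distribution is enough. It identifies the accuracies up to a global sign, even with a single source or a complete dependency graph. With $n$ sources and $m$ points, its likelihood estimates the label uncertainty at rate $\tilde O(n/m)$, uniformly over all dependencies.

The likelihood is not concave, and the splits can have any distribution, so efficient learning needs a separate argument. Our main technical result is an inequality showing that any wrong fit fails one of $O(n^2)$ explicit tests. It yields a boosting algorithm that needs no warm start and no assumption that the sources are better than random.

## 2 Background

Let $y\in\{-1,1\}$ be the latent label, and let $x\in\mathcal X=\{-1,0,1\}^n$ hold the outputs of $n$ labeling functions, with $0$ for abstention. The model of Bach et al. with accuracy and correlation dependencies is

$$
p(x,y)\propto\exp\Big(y\,\theta\cdot x+\sum_{j<k}\theta^{\rm Cor}_{jk}\,\mathbf 1\{x_j=x_k\}\Big).\tag{1}
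$$

The *agreement pattern* of $x$ is the partition of the sources into groups with equal outputs. We study the larger model

$$
p(x,y)=\tfrac B2\,\nu(x)\,e^{y\,\theta\cdot x},\qquad p(x)=B\,\nu(x)\cosh(\theta\cdot x),\tag{2}
$$

where $B$ is a normalizing constant and $\nu$ is **any** distribution for which $\nu(x)$ depends only on the agreement pattern. Equivalently, $\nu$ is invariant under renaming the three outputs. It has $(3^{n-1}-1)/2$ free parameters. It may also have zeros, as happens when sources are exact copies.

The learner sees $m$ independent draws of $x$. The posterior is $p(y\mid x)=(1+y\tanh(\theta\cdot x))/2$. We call its standard deviation,

$$
s(x)=\operatorname{sech}(\theta\cdot x),
$$

the *label uncertainty*. By (2), $B=\mathbb E_p[s]$. Since $s=2\sqrt{p(1\mid x)\,p(-1\mid x)}$, the constant $B$ is at least twice the Bayes error of predicting $y$ from $x$.

Replacing $\theta$ by $-\theta$ swaps the class names and leaves $p(x)$ unchanged, so we estimate $\theta$ up to this sign. Unequal class priors cause no difficulty in estimating $\theta$, because multiplying each observed $x$ by a random sign restores (2).

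## 3 Label Learning without Structure

### 3.1 Learning Objective

Write $x^{(0)}=x$, and obtain $x^{(1)}$ and $x^{(2)}$ by applying the cycle $-1\to0\to1\to-1$ to every coordinate once and twice. These three *rotations* have the same agreement pattern, and they sum to zero. Given the unordered set of rotations, the probability that $x$ was the one observed is

$$
P_\theta(x)=\frac{\cosh(\theta\cdot x)}{\sum_{i=0}^2\cosh(\theta\cdot x^{(i)})},\tag{3}
$$

in which $\nu$ has canceled. For a known bound $W\ge\max\{1,\|\theta\|_1\}$, the conditional likelihood estimator is

$$
\hat\theta\in\arg\max_{\|\theta'\|_1\le W}\ \sum_{x\in\text{sample}}\log P_{\theta'}(x).\tag{4}
$$

Formula (3) can be inverted. For positive $f_0,f_1,f_2$, let $\operatorname{root}(f_0,f_1,f_2)$ be the smallest positive solution $r$ of

$$
r^3-(f_0^2+f_1^2+f_2^2)\,r+2f_0f_1f_2=0.\tag{5}
$$

Lemma 1 shows that if $f_i\propto P_\theta(x^{(i)})$, then $s(x^{(i)})=r/f_i$.

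### 3.2 Implementation

Algorithm 1 does not optimize (4). It maintains a predictor $f$ of $P_\theta$, which need not have the form (3). For every $x$, the triple $(f(x^{(i)}))_i$ lies in $\Delta_\mu$, the set of probability vectors with entries at least $\mu$. From $f$ we define

$$
\hat s(x)=\frac{\operatorname{root}\big(f(x^{(0)}),f(x^{(1)}),f(x^{(2)})\big)}{f(x)},\qquad
\hat z=\operatorname{arcosh}^2(1/\hat s),\qquad b=1-\log\hat s.
$$

Thus $\hat z(x)$ is the current estimate of $(\theta\cdot x)^2$. Each feature $\psi:\mathcal X\to\mathbb R$ gives a test function

$$
T_\psi(x)=\frac{\min_i f(x^{(i)})}{f(x)}\left(\psi(x)-\frac{b(x)}{\sum_i b(x^{(i)})}\sum_i\psi(x^{(i)})\right).\tag{6}
$$

Every test has mean zero when $f=P_\theta$.

> **Algorithm 1: Label Learning for Data Programming**
>
> **Input:** unlabeled data, tolerance $\tau\in(0,1)$, failure probability $\delta$.
>
> Set $\mu=\tau/8$, $L=1+2\log(1/\mu)$, $R=\lfloor8/\tau^2\rfloor+1$, and $f\equiv1/3$.
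>
> Repeat at most $R$ times:
>
> 1. Draw $\lceil8\tau^{-2}\log(4n^2R/\delta)\rceil$ fresh points.
> 2. Compute the sample mean $a_\psi$ of $T_\psi$ for each feature $\psi=x_jx_k$ ($j\le k$) and for $\psi=\hat z/L^2$.
> 3. If every $|a_\psi|\le3\tau$, **return** $\hat s$.
> 4. Choose the $\psi$ with largest $|a_\psi|$. Add $\frac{\tau}{12}\operatorname{sign}(a_\psi)T_\psi$ to $f$, and project each triple onto $\Delta_\mu$ in Euclidean norm.

The predictor is stored as the list of chosen features and signs. To evaluate it at a new point, we replay the updates on that point's triple, which takes $O(R)$ operations. Arithmetic and elementary functions count as single operations.

## 4 Analysis

Our first two theorems assume only model (2). All proofs are in Appendix A.

**Theorem 1.** *For every $x$ with $p(x)>0$,*

$$
s(x)\,p(x)=B\,\nu(x)=\operatorname{root}\big(p(x^{(0)}),p(x^{(1)}),p(x^{(2)})\big).
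$$

*In particular, $\nu$ is always identifiable from unlabeled data. If $\nu$ has no zeros, then $\theta$ is identifiable up to sign. This covers model (1) for all $n\ge1$ and all parameter values.*

We measure an estimate of the label uncertainty by

$$
\mathcal E(\hat s)=\mathbb E_p\big(\sqrt{\hat s}-\sqrt s\big)^2.
$$

By Cauchy–Schwarz, $\mathbb E_p|\hat s-s|\le2\sqrt{\mathcal E(\hat s)}$. Throughout, $c$ and $C$ are positive absolute constants, and $\epsilon,\alpha,\delta\in(0,1/2)$.

**Theorem 2.** *For every $\nu$ and every $\theta$ with $\|\theta\|_1\le W$, each of the following holds with probability at least $1-\delta$.*

*(a) For the estimator (4), $\hat s(x)=\operatorname{sech}(\hat\theta\cdot x)$ satisfies*

$$
\mathcal E(\hat s)\le C\,\frac{n\log(3Wm)+\log(1/\delta)}{m}.
$$

*(b) Algorithm 1 with $\tau=c\epsilon/(W^2\log^3(2W/\epsilon))$ returns $\hat s$ with $\mathcal E(\hat s)\le\epsilon$. It uses $m=\tilde O(W^8\epsilon^{-4})\log(n/\delta)$ unlabeled points and $O(m(n^2+\tau^{-2}))$ operations.*

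Here $\tilde O$ hides powers of $\log(W/\epsilon)$. Neither bound involves $\nu$. For example, Bach et al. observed that copies of a random labeling function mislead the conditionally independent model. Adding copies of a source that is uniform on the three outputs preserves (2), and it changes the sample size in (b) only through $\log n$.

The uncertainty $s(x)$ determines $|\theta\cdot x|$. To recover the signs, we need one condition: for some $\lambda$,

$$
\nu(x)\le e^{\lambda}\nu(x')\quad\text{whenever $x$ and $x'$ differ in one coordinate.}\tag{7}
$$

Model (1) satisfies it with $\lambda=\max_j\sum_{k\ne j}|\theta^{\rm Cor}_{jk}|$, the width familiar from supervised structure learning. The condition does not limit the order or the number of dependencies.

**Corollary 1.** *Suppose (7) holds and $B\ge B_0$, with $\lambda$ and $B_0$ known. Algorithm 1 followed by one convex least-squares problem returns $\hat\theta$ with*

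$$
\min_{\pm}\|\hat\theta\pm\theta\|_\infty\le\alpha
$$

*with probability at least $1-\delta$. It uses $\operatorname{poly}(W,e^\lambda,1/B_0,1/\alpha)\log(n/\delta)$ unlabeled points, and time polynomial in that number and $n$.*

Taking $\alpha=\epsilon/n$ gives every posterior probability within $\epsilon$, up to the class names. The labels are thus learnable in polynomial time whenever $W$, $e^\lambda$ and the inverse Bayes error are polynomially bounded, although $\nu$ may have no description of polynomial size.

If the structure is wanted for its own sake, it can be learned afterwards.

**Corollary 2.** *Let $\mathcal E(\hat s)\le\epsilon<B^2/4$, and keep each fresh point $x$ with probability $\hat s(x)$. A point is kept with probability at least $B-2\sqrt\epsilon$, and the law of a kept point is within total variation distance $2\sqrt\epsilon/B$ of $\nu$.*

In model (1), $\nu$ is a fully observed Potts model with weights $\theta^{\rm Cor}$. Any structure learner for such models that uses $N$ samples, such as that of Klivans and Meka (2017), can therefore be run on the kept points. Taking $\epsilon=(\delta B/2N)^2$ adds at most $\delta$ to its failure probability.

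## 5 Comparisons and Limits

### 5.1 Comparison with Labeled Data

With true labels, one could estimate $\theta$ by logistic regression, which also ignores $\nu$. Its Fisher information per point is $\mathbb E_p[s^2xx^\top]$. Unlabeled data gives nearly the same matrix, reweighted by

$$
\rho(x)=\frac{\prod_i\cosh(\theta\cdot x^{(i)})-1}{\sum_i\cosh(\theta\cdot x^{(i)})}.
$$

**Theorem 3.** *The information matrix $I=\mathbb E_p[\nabla\log P_\theta\,\nabla\log P_\theta^\top]$ satisfies*

$$
\tfrac12\,\mathbb E_p[\rho\,s^2xx^\top]\preceq I\preceq2\,\mathbb E_p[\rho\,s^2xx^\top].
$$

*If $\nu$ has no zeros and $0<\|\theta\|_1<W$, then the estimator (4), with its sign aligned, satisfies $\sqrt m(\hat\theta-\theta)\Rightarrow N(0,I^{-1})$. This attains the Cramér–Rao bound for unlabeled data with $\nu$ unknown.*

So, within a factor of two, an unlabeled point is worth $\rho(x)$ labeled points with the same agreement pattern in logistic regression. This exchange rate vanishes at $\theta=0$. It is always at least $(\cosh(\theta\cdot x)-1)/6$, so it exceeds one on sufficiently decisive patterns.

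### 5.2 When Structure Is Needed

Abstention is essential. If the outputs are restricted to $\{-1,1\}$, invariance means only that $\nu(x)=\nu(-x)$. Every $\theta'$ then explains the data equally well, with $\nu'\propto p(x)/\cosh(\theta'\cdot x)$.

The dependence on $1/B$ in Corollary 1 is also necessary, even for approximate classification with all accuracy parameters positive.

**Theorem 4.** *For all large $n$ divisible by $9$, there are two models (2) with $\theta\in[1,5]^n$, $\lambda\le12$, $B\ge e^{-3n}$ and Bayes error $o(1)$ that have the following property. For any learner using at most $e^{cn}$ unlabeled points, in one of the two models, with probability at least $1/3$, its classifier and the negation of its classifier both have error at least $1/5$.*

At least $B^{-c/3}$ points are therefore needed. The difficulty is that, when the votes almost never leave doubt, separate groups of confident examples cannot be oriented relative to each other. In this regime, which includes large sets of accurate and nearly independent sources, Corollary 1 gives no useful bound and further assumptions are required.

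## 6 Related Work

Estimating accuracies without labels goes back to Dawid and Skene (1979). Identifiability is usually derived from conditional independence among sources or groups of sources (Allman et al., 2009; Jaffe et al., 2016). Ratner et al. (2019) and Fu et al. (2020) use independences supplied by a known graph. With no restriction on dependence, even the class prevalence is unidentified (Chen et al., 2026). Model (2) assumes no conditional independence and relies on a symmetry instead.

The closest work learns the graph. Bach et al. (2017) give an $O(n\log n)$ sample guarantee under a strong convexity assumption on the feasible parameters. Varma et al. (2019) obtain rates as low as $O(d^2\log n)$ for binary sources and degree $d$, under clustering, incoherence and effective-rank conditions. These guarantees concern the graph, whereas ours concern the labels and allow dense dependencies of unbounded order. Rühling Cachay et al. (2021) bound the harm from a misspecified graph. They and Balasubramanian et al. (2026) note that label-independent factors cancel from the posterior. Our observation is that agreement factors can also be canceled from the estimation problem.

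Several of our tools are borrowed. Conditioning to remove nuisance parameters is classical (Andersen, 1970), and (4) is a form of contrastive estimation (Smith and Eisner, 2005). Symmetry identifies univariate location mixtures in Bordes et al. (2006) and Hunter et al. (2007). Passing from $\theta$ to $\theta\theta^\top$ comes from phase retrieval (Candès et al., 2013). Dividing by the fitted probability in (6) resembles interaction screening (Vuffray et al., 2016), and our use of (7) follows Klivans and Meka (2017).

The update rule and potential argument are those of multicalibration (Hébert-Johnson et al., 2018). Related methods learn generalized linear models by using monotonicity of the link (Kalai, 2004; Gopalan et al., 2023). Lemma 2 supplies the replacement for monotonicity that model (3) requires.

## 7 Conclusion and Future Directions

When sources can abstain and their dependencies concern only agreement, the accuracies are identifiable whatever the dependencies are, provided no pattern is impossible. Under bounded width they are also efficiently learnable, unless the Bayes error is very small.

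These results are theoretical, and they rely on the symmetry of model (1). They do not cover conjunction factors, which involve $y$, or unknown per-source abstention propensities (Ratner et al., 2017). Such propensities also break the symmetry, and our estimators would mistake them for evidence about accuracy. Conditioning still removes $\nu$ in their presence, so it is natural to ask how many informative sources then restore identifiability. It is also open whether the rate in Theorem 2(a) can be attained in polynomial time.

## References

- Allman, Matias and Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- Andersen (1970). Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B.*
- Bach, He, Ratner and Ré (2017). Learning the structure of generative models without labeled data. *ICML.*
- Balasubramanian, Podkopaev and Kasiviswanathan (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
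- Bordes, Mottelet and Vandekerkhove (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.*
- Candès, Strohmer and Voroninski (2013). PhaseLift. *Comm. Pure Appl. Math.*
- Chen, Rambachan and Tamer (2026). Partial identification from LLM prompts. arXiv:2606.15031.
- Dawid and Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *JRSS C.*
- Fu, Chen, Sala, Hooper, Fatahalian and Ré (2020). Fast and three-rious. *ICML.*
- Gopalan, Hu, Kim, Reingold and Wieder (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS.*
- Hébert-Johnson, Kim, Reingold and Rothblum (2018). Multicalibration. *ICML.*
- Hunter, Wang and Hettmansperger (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.*
- Jaffe, Fetaya, Nadler, Jiang and Kluger (2016). Unsupervised ensemble learning with dependent classifiers. *AISTATS.*
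- Kalai (2004). Learning monotonic linear functions. *COLT.*
- Klivans and Meka (2017). Learning graphical models using multiplicative weights. *FOCS.*
- Ratner, De Sa, Wu, Selsam and Ré (2016). Data programming. *NIPS.*
- Ratner, Bach, Ehrenberg, Fries, Wu and Ré (2017). Snorkel. *PVLDB.*
- Ratner, Hancock, Dunnmon, Sala, Pandey and Ré (2019). Training complex models with multi-task weak supervision. *AAAI.*
- Rühling Cachay, Boecking and Dubrawski (2021). Dependency structure misspecification in multi-source weak supervision models. arXiv:2106.10302.
- Smith and Eisner (2005). Contrastive estimation. *ACL.*
- van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.
- Varma, Sala, He, Ratner and Ré (2019). Learning dependency structures for weak supervision models. *ICML.*
- Vuffray, Misra, Lokhov and Chertkov (2016). Interaction screening. *NIPS.*

## A Proofs

### A.1 Outline and Lemma Statements

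The arguments reduce to statements about a single triple of rotations. The scores $h_i=\theta\cdot x^{(i)}$ lie in the plane $\mathcal H=\{h\in\mathbb R^3:h_0+h_1+h_2=0\}$. Write $c_i=\cosh h_i$ and $S=\sum_ic_i$. By (3), every function $\phi$ satisfies

$$
\mathbb E_p\,\phi(x)=\mathbb E_p\sum_i\frac{c_i}{S}\,\phi(x^{(i)}).\tag{8}
$$

Lemma 1 shows that each predicted triple corresponds to some scores $\bar h\in\mathcal H$. Lemma 2 shows that a linear combination of the tests detects any discrepancy between $\bar h$ and $\pm h$, always with the same sign. Errors on different patterns therefore cannot cancel. Lemma 3 relates this discrepancy to $\mathcal E$, and Lemma 4 compares the two information matrices. The lemmas are proved in Section A.7.

**Lemma 1.** *Let $f_0,f_1,f_2>0$. Equation (5) has exactly one root $r$ in $(0,\min_if_i]$. Some $\bar h\in\mathcal H$ has $\cosh\bar h_i\propto f_i$, and every such $\bar h$ has $\cosh\bar h_i=f_i/r$. If $f\in\Delta_\mu$, then $\cosh\bar h_i\le\mu^{-2}$.*

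For $h,\bar h\in\mathcal H$ and $\{i,j,k\}=\{0,1,2\}$, define

$$
u_i=\frac{\cosh h_i}{\cosh\bar h_i},\qquad d_i=h_i^2-\bar h_i^2,\qquad b_i=1+\log\cosh\bar h_i,\qquad \bar c=\min_i\cosh\bar h_i,
$$

$$
q_i=(b_j+b_k)d_i-b_i(d_j+d_k),\qquad V=\Big(\max_i\sqrt{u_i}-\min_i\sqrt{u_i}\Big)^2.
$$

**Lemma 2.** *For all $h,\bar h\in\mathcal H$, $\ \sum_iu_iq_i\ge V/2$.*

**Lemma 3.** *For all $h,\bar h\in\mathcal H$, $\ \sum_i(\sqrt{u_i}-1)^2\le12\,\bar c\,V$.*

Suppose that on each triple $\hat s(x^{(i)})=\operatorname{sech}\bar h_i$ for some $\bar h\in\mathcal H$. Then (8) and Lemma 3 give

$$
\mathcal E(\hat s)=\mathbb E_p\Big[\frac1S\sum_i(\sqrt{u_i}-1)^2\Big]\le12\,\mathbb E_p\Big[\frac{\bar c\,V}{S}\Big].\tag{9}
$$

**Lemma 4.** *Let $h\in\mathcal H$, $\gamma_i=\tanh h_i$ and $K=c_0c_1c_2-1$. For $a\in\mathcal H$, put*

$$
U(a)=\sum_{i<j}c_ic_j(\gamma_ia_i-\gamma_ja_j)^2,\qquad J(a)=\sum_i\frac{a_i^2}{c_i}.
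$$

*Then $\frac12KJ(a)\le U(a)\le2KJ(a)$.*

### A.2 Proof of Theorem 1

We have $p(x^{(i)})=B\nu(x)c_i$, so Lemma 1 shows that the root is $B\nu(x)$. Also $\nu(x)=0$ exactly when $p(x)=0$. Normalizing recovers $\nu$.

If $\nu$ has no zeros, we obtain $(\theta\cdot x)^2$ for every $x$. Taking $x=e_j$ and $x=e_j\pm e_k$ determines $\theta\theta^\top$, and hence $\pm\theta$. ∎

### A.3 Proof of Theorem 2

**Part (a).** We use the standard Hellinger argument for maximum likelihood. Let

$$
D(\theta')=\mathbb E_p\sum_i\Big(\sqrt{P_\theta(x^{(i)})}-\sqrt{P_{\theta'}(x^{(i)})}\Big)^2.
$$

Put $\bar h_i=\theta'\cdot x^{(i)}$ and $\bar S=\sum_i\cosh\bar h_i$. The inner sum equals

$$
\frac1S\sum_i\cosh\bar h_i\,\Big(\sqrt{u_i}-\sqrt{S/\bar S}\Big)^2\ge\frac{\bar c\,V}{2S}.
$$

By (9), the uncertainty function of $\theta'$ has $\mathcal E\le24D(\theta')$.

Take a $1/m$-net $\mathcal N$ of the feasible ball in $\ell_1$, with $|\mathcal N|\le(3Wm)^n$. By (8), $\mathbb E_p\sqrt{P_{\theta'}/P_\theta}=1-D(\theta')/2$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, every $\theta'\in\mathcal N$ satisfies

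$$
\sum_{x\in\text{sample}}\log\frac{P_{\theta'}(x)}{P_\theta(x)}\le-mD(\theta')+2\log\frac{|\mathcal N|}{\delta}.
$$

The function $\theta'\mapsto\log P_{\theta'}(x)$ is $2$-Lipschitz in $\ell_1$. At the net point nearest to $\hat\theta$, the left side is therefore at least $-2$, so

$$
D(\theta')\le\frac{2+2\log(|\mathcal N|/\delta)}{m}.
$$

Since $\sqrt{\operatorname{sech}}$ is $1$-Lipschitz, $\mathcal E(\hat s)\le48D(\theta')+2/m^2$.

**Part (b).** Lemma 1 assigns to each triple of $f$ a vector $\bar h\in\mathcal H$ with

$$
\hat s(x^{(i)})=\operatorname{sech}\bar h_i,\qquad \hat z(x^{(i)})=\bar h_i^2,\qquad |\bar h_i|\le b(x^{(i)})=b_i\le L.
$$

Every feature is thus bounded by $1$, and (6) gives

$$
|T_\psi|\le2,\qquad\sum_if(x^{(i)})\,T_\psi(x^{(i)})=0.\tag{10}
$$

Each round uses fresh points and at most $2n^2$ features. By Hoeffding's inequality, with probability at least $1-\delta$ all sample means are within $\tau$ of their expectations. Assume this event.

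*The algorithm returns.* Regard $P_\theta$, $f$ and the tests as vectors indexed by the three rotations. Let $P^\mu=(1-3\mu)P_\theta+\mu\mathbf 1$. It lies in $\Delta_\mu$, and $\|P^\mu-P_\theta\|_1\le4\mu$.

In a round that makes an update, $T=\operatorname{sign}(a_\psi)T_\psi$ has $\mathbb E_pT\ge2\tau$. By (8) and (10),

$$
\mathbb E_p\langle P^\mu-f,T\rangle\ge2\tau-8\mu=\tau.
$$

Projection onto $\Delta_\mu$ does not increase the distance to $P^\mu$, and $\|T\|_2^2\le12$. The potential $\mathbb E_p\|P^\mu-f\|_2^2$ therefore drops by at least

$$
2\cdot\frac{\tau}{12}\cdot\tau-12\Big(\frac{\tau}{12}\Big)^2=\frac{\tau^2}{12}.
$$

It starts at no more than $2/3$, so there are at most $8/\tau^2<R$ updates.

*The output is accurate.* On return, $|\mathbb E_pT_\psi|\le4\tau$ for every feature. The function $d(x)=(\theta\cdot x)^2-\hat z(x)$ is a linear combination of features whose coefficients have total absolute value at most $W^2+L^2$. Since $T_\psi$ is linear in $\psi$,

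$$
\mathbb E_pT_d\le4\tau(W^2+L^2).
$$

On the other hand, $T_d(x^{(i)})=\bar c\,q_i/\big((b_0+b_1+b_2)\cosh\bar h_i\big)$. Applying (8), Lemma 2 and (9) in turn gives

$$
\mathbb E_pT_d=\mathbb E_p\Big[\frac{\bar c\,\sum_iu_iq_i}{S\,(b_0+b_1+b_2)}\Big]\ge\frac1{6L}\,\mathbb E_p\Big[\frac{\bar c\,V}{S}\Big]\ge\frac{\mathcal E(\hat s)}{72L}.
$$

Hence $\mathcal E(\hat s)\le288\,\tau L(W^2+L^2)$, which is at most $\epsilon$ for the stated $\tau$ when $c$ is small enough. The sample size is $R$ times the batch size, and each point costs $O(n^2+R)$ operations. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Run Algorithm 1 with failure probability $\delta/2$ and an $\epsilon$ chosen below. Replace $\hat s$ by $\max\{\hat s,\operatorname{sech}W\}$, which does not increase $\mathcal E$, and recompute $\hat z\le W^2$.

Put $z=(\theta\cdot x)^2$ and $t=|\log(\hat s/s)|\le W$. The derivative of $a^2$ with respect to $\log\cosh a$ is $2a\coth a$, which is at most $4W$ on $[0,W]$. So $|\hat z-z|\le4Wt$. Also

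$$
|\sqrt{\hat s}-\sqrt s|\ge\sqrt{\hat s}\,(1-e^{-t/2})\ge\frac{\sqrt{\hat s}\,t}{3W}.
$$

The convex risk $\mathcal R(M)=\mathbb E_p[\hat s\,(\hat z-x^\top Mx)^2]$ therefore satisfies $\mathcal R(\theta\theta^\top)\le144W^4\epsilon$.

Take $C\epsilon^{-2}\log(n/\delta)$ fresh points. With probability at least $1-\delta/2$, the sample means of all the functions

$$
\hat s\,x_jx_kx_{j'}x_{k'},\qquad \hat s\,\hat z\,x_jx_k/W^2,\qquad \hat s\,\hat z^2/W^4
$$

are within $\epsilon$ of their expectations. The empirical risk is then within $4W^4\epsilon$ of $\mathcal R$ on the set of symmetric $M$ with $\sum_{j,k}|M_{jk}|\le W^2$.

Let $\hat M$ minimize the empirical risk on this set to within $\epsilon$. Then $\mathcal R(\hat M)\le153W^4\epsilon$, so $A=\hat M-\theta\theta^\top$ satisfies $\mathbb E_p[\hat s\,(x^\top Ax)^2]\le CW^4\epsilon$. Using $s\le2\hat s+2(\sqrt{\hat s}-\sqrt s)^2$ and $|x^\top Ax|\le2W^2$, and enlarging $C$, we obtain

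$$
B\,\mathbb E_\nu(x^\top Ax)^2=\mathbb E_p[s\,(x^\top Ax)^2]\le CW^4\epsilon.
$$

By (7), the conditional law of one or two coordinates given the rest is at least $e^{-2\lambda}$ times the uniform law. Under the uniform law, the functions

$$
1,\quad x_j,\quad x_k,\quad x_j^2-\tfrac23,\quad x_k^2-\tfrac23,\quad x_jx_k
$$

are orthogonal. In $x^\top Ax$, the function $x_j^2-\frac23$ has coefficient $A_{jj}$ and squared norm $\frac29$. The function $x_jx_k$ has coefficient $2A_{jk}$ and squared norm $\frac49$. Hence

$$
\mathbb E_\nu(x^\top Ax)^2\ge\tfrac29e^{-2\lambda}\max_{j,k}A_{jk}^2.
$$

Choosing $\epsilon=cB_0e^{-2\lambda}\alpha^4/W^4$ makes every $|A_{jk}|$ at most $\eta:=\alpha^2/9$.

Let $\hat M_{jj}$ be the largest diagonal entry. If it is at most $\eta$, output $0$, since then $\|\theta\|_\infty\le\sqrt{2\eta}\le\alpha$. Otherwise put $r=\hat M_{jj}^{1/2}$ and output $\hat\theta_k=\hat M_{jk}/r$. Choose the sign of $\theta$ so that $\theta_j\ge0$. Then $|\theta_j-r|\le\eta/r$ and $|\theta_k|\le\sqrt2\,r$, so

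$$
|\hat\theta_k-\theta_k|\le\frac{\eta+|\theta_k|\,|\theta_j-r|}{r}\le\frac{(1+\sqrt2)\eta}{r}\le\alpha.\qquad∎
$$

**Corollary 2.** The unnormalized law of a kept point is $p\hat s$. Its $\ell_1$ distance from $ps=B\nu$ is $\mathbb E_p|\hat s-s|\le2\sqrt\epsilon$, so its mass is within $2\sqrt\epsilon$ of $B$. After normalization, the $\ell_1$ distance from $\nu$ is at most $4\sqrt\epsilon/B$. ∎

### A.5 Proof of Theorem 3

Fix $v\in\mathbb R^n$ and put $a_i=v\cdot x^{(i)}$, so that $a\in\mathcal H$. The score in direction $v$ at $x^{(i)}$ is $\gamma_ia_i-\sum_j(c_j/S)\gamma_ja_j$. Given the triple, its mean square is $U(a)/S^2$, while the mean of $\rho s^2(v\cdot x)^2$ is $KJ(a)/S^2$. Lemma 4 gives the matrix inequalities.

Suppose now that $\nu>0$ and $\theta\ne0$. The vectors $x$ with $\theta\cdot x\ne0$ span $\mathbb R^n$ and have $\rho(x)>0$, so $I$ is nonsingular.

For each fixed $\theta$, the law of the agreement pattern ranges over all positive distributions as $\nu$ varies. Reparametrize the model by $\theta$ and this law. The likelihood factors into the pattern probability, $P_\theta(x)$, and a constant. The Fisher information is therefore block diagonal with $\theta$-block $I$, and (4) is the $\theta$-component of the full maximum likelihood estimator.

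Theorems 1 and 2(a), with compactness of the feasible set, give consistency up to sign. At an interior point of a smooth positive family on a finite set with nonsingular information, a consistent maximum likelihood estimator is asymptotically normal with covariance equal to the inverse information (van der Vaart, 1998, Theorem 5.39). ∎

For the lower bound on $\rho$ stated after the theorem, identity (11) below gives $2K=\sum_ic_i^2-3\ge(S^2-9)/3$. Hence $\rho=K/S\ge(S-3)/6\ge(c_0-1)/6$.

### A.6 Proof of Theorem 4

Let $n=9k$. Choose $\xi,\zeta\in\mathcal X$ so that $(\xi_j,\zeta_j)$ takes each of its nine values $k$ times, and put $\theta^\pm=3\cdot\mathbf 1+\xi\pm\zeta$. Then

$$
(\theta^\pm\cdot\xi^{(i)})_i=(6k,-3k,-3k),\qquad(\theta^\pm\cdot\zeta^{(i)})_i=\pm(6k,-3k,-3k).
$$

Define a distribution $\omega$ as follows. Choose one of $\xi,-\xi,\zeta,-\zeta$ uniformly. Then, independently for each coordinate and with probability $1/2$, replace the coordinate by a uniform output. Set

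$$
p^\pm(x)=P_{\theta^\pm}(x)\sum_i\omega(x^{(i)}).
$$

Since $\omega(x)=\omega(-x)$, this is a model (2) with $\nu^\pm\propto\sum_i\omega(x^{(i)})/\sum_i\cosh(\theta^\pm\cdot x^{(i)})$. Changing one coordinate changes the numerator by a factor of at most $4$ and the denominator by a factor of at most $e^{10}$. So $\lambda\le12$. Also $B\ge e^{-\|\theta^\pm\|_1}=e^{-3n}$.

The noise halves the expected scores. By Hoeffding's inequality, outside an event of $\omega$-probability $Ce^{-ck}$, all six scores $\theta^\pm\cdot x^{(i)}$ are within $k/4$ of their means given the starting vector. For such $x$, the score of $x$ has magnitude at least $11k/4$, and the scores of its other two rotations have magnitude at most $7k/4$. Hence $P_{\theta^\pm}(x)\ge1-4e^{-k}$.

A draw from $p^\pm$ is obtained by drawing $x\sim\omega$ and resampling among its rotations according to $P_{\theta^\pm}$. Both $p^+$ and $p^-$ are therefore within total variation distance $Ce^{-ck}$ of $\omega$, and both Bayes errors are $o(1)$.

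Outside the exceptional event, the two Bayes rules agree on draws from $\pm\xi$ and disagree on draws from $\pm\zeta$. They are thus at distance $1/2-o(1)$ in the pseudometric $\min_\pm\omega(g\ne\pm g')$. For large $n$, no classifier is within $0.24$ of both.

For a small enough $c$, the laws of $e^{cn}$ points from the two models are at total variation distance $o(1)$. In one model, the learner's output is therefore farther than $0.24$ from the Bayes rule with probability at least $1/2-o(1)$. That output and its negation then have error at least $0.24-o(1)$. ∎

### A.7 Proofs of Lemmas

**Proof of Lemma 1.** Let $f_2$ be the smallest entry. The cubic (5) is positive at $0$, strictly decreasing on $[0,f_2]$, and equal to $-f_2(f_0-f_1)^2\le0$ at $f_2$. This gives the unique root.

For numbers $c_i\ge1$, the identity

$$
c_0^2+c_1^2+c_2^2=1+2c_0c_1c_2\tag{11}
$$

is equivalent to $(c_0-c_1c_2)^2=(c_1^2-1)(c_2^2-1)$. This says that $c_0=\cosh(\operatorname{arcosh}c_1\pm\operatorname{arcosh}c_2)$. So (11) holds exactly when the $c_i$ are the hyperbolic cosines of a vector in $\mathcal H$. Substituting $c_i=f_i/r$ turns (11) into (5), and the constraints $c_i\ge1$ into $0<r\le f_2$.

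Finally, suppose $f\in\Delta_\mu$ and $c_0\ge c_1\ge c_2$. Then $|\bar h_0|=|\bar h_1|+|\bar h_2|$, so $c_0\ge c_1c_2$. Hence $c_2\le c_1\le c_0/c_2\le1/\mu$, and $c_0\le\mu^{-2}$. ∎

**Proof of Lemma 2.** Put $t_i=\log u_i$, which has the sign of $d_i$, and put $\sigma=1-\log2\in(\frac14,\frac12)$.

*Preliminary bounds.* The function $\log\cosh$ is even and $1$-Lipschitz, and $\log\cosh a\ge|a|-\log2$. So for distinct $i,j,k$,

$$
|b_i-b_j|\le|\bar h_k|\le b_k-\sigma.\tag{12}
$$

Define $F$ on $[1,\infty)$ by $F(1+\log\cosh a)=a^2$ for $a\ge0$. Its derivative $F'=2a\coth a$ is positive and increasing. The function $a\coth a-\log\cosh a$ has derivative $(\tanh a-a)/\sinh^2a\le0$, and it falls from $1$ to $\log2$. Hence $F'(b)-2b$ is nonincreasing, with values in $[-1,0]$.

Since $d_i=\int_0^{t_i}F'(b_i+v)\,dv$ and $b_i+t_i\ge1$, it follows that

$$
b_i|t_i|\le(2b_i+t_i-1)|t_i|\le|d_i|\le(2b_i+t_i)|t_i|.\tag{13}
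$$

Suppose $t_it_j\ge0$ and $|t_i|\ge|t_j|$. For $v$ between $0$ and $t_j$, the two monotonicity properties give $F'(b_j+v)\le F'(b_i+v)+2(b_j-b_i)_+$. Integrating yields $|d_j|\le|d_i|+2(b_j-b_i)_+|t_i|$. By (13) and then (12),

$$
b_i|d_j|\le\big(b_j+|b_j-b_i|\big)|d_i|\le(b_j+b_k-\sigma)|d_i|.\tag{14}
$$

*Reduction.* Number the indices so that $t_1$ lies between $t_0$ and $t_2$. Since $\sum_iq_i=0$,

$$
\sum_iu_iq_i=(u_0-u_1)q_0+(u_2-u_1)q_2.\tag{15}
$$

Call $i\in\{0,2\}$ *good* if $(t_i-t_1)q_i\ge\sigma(t_i-t_1)^2$. A good index satisfies

$$
(u_i-u_1)q_i\ge\sigma(u_i-u_1)\log(u_i/u_1)\ge4\sigma(\sqrt{u_i}-\sqrt{u_1})^2,
$$

where the last step is Cauchy–Schwarz applied to $\int_{u_1}^{u_i}v^{-1/2}\,dv$. If both indices are good, then (15) is at least $2\sigma V\ge V/2$. We show that both are good except in Case 2c, which we treat directly.

*Case 1: $t_0t_2\le0$.* Let $\{i,k\}=\{0,2\}$. If $t_i=t_1$, then $i$ is good. Otherwise let $\beta=\operatorname{sign}(t_i-t_1)$, so that $\beta t_i\ge0\ge\beta t_k$ and

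$$
\beta q_i=(b_1+b_k)|d_i|-b_i\beta d_1+b_i|d_k|.
$$

If $\beta d_1>0$, then (14) applies with $j=1$. If not, the middle term contributes nonnegatively. Either way,

$$
\beta q_i\ge\sigma|d_i|+|d_k|\ge\sigma(|t_i|+|t_k|)\ge\sigma|t_i-t_1|.
$$

So both indices are good.

*Case 2: all $t_i$ have the same sign $\beta\in\{-1,1\}$.* Let $g$ be whichever of $h,\bar h$ has the larger absolute values, and let $g'$ be the other. Give index $0$ to the largest $|g_i|$, so that $g_1g_2>0$. The addition formula gives

$$
\cosh g_0=\cosh g_1\cosh g_2\,(1+\tanh g_1\tanh g_2).
$$

The same formula holds for $g'$, with a smaller last factor. Therefore

$$
|t_0|\ge|t_1|+|t_2|.\tag{16}
$$

Number the other two indices so that $|t_1|\ge|t_2|$, which agrees with the convention above. Put

$$
X=|d_0|-|d_1|-|d_2|=2(g_1g_2-g_1'g_2').
$$

Then

$$
X\ge2|g_1|\,(|g_2|-|g_2'|)\ge2|g_1|\,|t_2|,\qquad X\ge2\sqrt{d_1d_2}.\tag{17}
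$$

The last bound holds because $(X/2)^2-d_1d_2=(g_1g_2'-g_1'g_2)^2$. By (12),

$$
\beta q_0=(b_1+b_2-b_0)(|d_1|+|d_2|)+(b_1+b_2)X\ge\sigma|d_0|\ge\sigma|t_0-t_1|,\tag{18}
$$

so index $0$ is good. Again by (12),

$$
\begin{aligned}
-\beta q_2&=b_2(2|d_1|+X)-(b_0+b_1-b_2)|d_2|\\
&\ge b_2(2|d_1|+X)-(b_1+|\bar h_1|)|d_2|.
\end{aligned}\tag{19}
$$

Index $2$ is good if this is at least $\sigma(|t_1|-|t_2|)$.

*Case 2a: $\beta=-1$.* Here $g=\bar h$. By (13) and (17),

$$
|d_2|\le2b_2|t_2|,\qquad|d_1|\ge b_1|t_1|,\qquad X\ge2|\bar h_1|\,|t_2|.
$$

So (19) is at least $2b_1b_2(|t_1|-|t_2|)$, and index $2$ is good.

*Case 2b: $\beta=1$ and $t_2\le1$.* Here $|g_1|=|h_1|\ge|\bar h_1|+t_1\ge|\bar h_1|+t_2$. By (13) and (17),

$$
d_2\le b_2t_2(2+t_2),\qquad d_1\ge(2b_1-1)t_1,\qquad X\ge2t_2(|\bar h_1|+t_2).
$$

Substituting into (19) and using $|\bar h_1|\le b_1$ gives

$$
\begin{aligned}
-q_2/b_2&\ge2(2b_1-1)t_1-2b_1t_2+2t_2^2-2b_1t_2^2\\
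&=2(2b_1-1)(t_1-t_2)+2t_2(b_1-1)(1-t_2)\\
&\ge2(t_1-t_2).
\end{aligned}
$$

So index $2$ is good.

*Case 2c: $\beta=1$ and $t_2>1$.* By (14), $b_1d_2\le(b_1+2b_2)d_1$. The same bound holds trivially with $d_2$ in place of $d_1$ on the right. By (17), then, $2b_1d_2\le(b_1+2b_2)X$. Now (19) and (18) give

$$
q_2\le2b_1d_2-b_2X\le(b_1+b_2)X\le q_0.
$$

Since $d_1,d_2>1$ by (13), we also have $q_0\ge2X\ge4$. By (16), $u_0\ge e\,u_1$. Hence (15) is at least

$$
(u_0-2u_1+u_2)\,q_0\ge4(1-2/e)\,u_0\ge u_0\ge V.\qquad∎
$$

**Proof of Lemma 3.** Let $A=\max_i\sqrt{u_i}$ and $a=\min_i\sqrt{u_i}$.

- If $a\le1\le A$, then each $|\sqrt{u_i}-1|\le A-a$.
- If $a>1$, then (16) gives $a\le\sqrt A\le(A+1)/2$. So $A-1\le2(A-a)$.
- If $A<1$, then (16) gives $a\le A^2$, so $a/A\le\sqrt a\le(1+a)/2$. Thus $1-a\le2(A-a)/A$. Moreover $A^2\ge1/\bar c$, because $\cosh h_i\ge1$.

In each case, $(\sqrt{u_i}-1)^2\le4\bar cV$ for all $i$. ∎

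**Proof of Lemma 4.** If $h=0$, then $U=0$ and $K=0$. Otherwise $K>0$, and we compute the two roots $\kappa_1,\kappa_2\ge0$ of $\det(U-\kappa J)$. Write $\Pi=c_0c_1c_2$.

Every quadratic form on $\mathcal H$ can be written as $\sum_iw_ia_i^2$. Its determinant in the coordinates $(a_0,a_1)$ is $\sum_{i<j}w_iw_j$. In particular, $\det J=S/\Pi$.

For cyclic $(i,j,k)$, put $v_k=\gamma_ia_i-\gamma_ja_j$. Then $v\in\mathcal H$ and $U(a)=\Pi\,J(v)$. The map $a\mapsto v$ has determinant $\sum_{i<j}\gamma_i\gamma_j$. Expanding $\cosh(h_0+h_1+h_2)=1$ shows that this equals $-K/\Pi$. Hence $\det U=K^2\det J$, and

$$
\kappa_1\kappa_2=K^2.
$$

The coefficient of $-\kappa$ in $\det(U-\kappa J)$ is $\sum_kU(e_i-e_j)/c_k$, again over cyclic $(i,j,k)$. Using $\gamma_i+\gamma_j=-\sinh h_k/(c_ic_j)$, we get

$$
U(e_i-e_j)=\frac{c_k^2-1+(S-c_k)(\Pi-c_k)}{c_ic_j}.
$$

Summing, and using $\sum_ic_i^2=2K+3$ from (11), gives

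$$
\kappa_1+\kappa_2=2K+\frac{4K-(S-3)(S+1)}{S}.
$$

Since every $c_i\ge1$, we have $2K=\sum_ic_i^2-3\le(S-3)(S-1)$. Therefore

$$
\frac{\kappa_1+\kappa_2}{K}\le2+\frac{2(S-3)}{S(S-1)}\le\frac52.
$$

Two positive numbers with product $K^2$ and sum at most $5K/2$ both lie in $[K/2,2K]$. ∎
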